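# Restraining the Solvent in Langevin Dynamics: a Speed-up of Optimal Order for Dilute Repulsive Solvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively restrained Langevin dynamics saves force evaluations by freezing particles, but may increase the variance of time averages. We settle this trade-off, up to constants, for a freely moving solute of bounded size among $N$ solvent particles. The interactions with and within the solvent are smooth, non-negative and of finite range, and the density is fixed below an explicit threshold. The dynamics is stationary and runs in continuous time. In dimension $D\geq3$, the variance of local observables stays bounded as $N\to\infty$ even when only $\mathrm O(1)$ solvent particles move on average. With cost measured by the number of moving particles, the actual speed-up for non-constant observables of the solute conformation is then of order $N$, which is optimal. This order is reached by the adaptively restrained kinetic energy with thresholds of order $N$. It is also reached by a spatially restrained dynamics whose coefficients do not depend on $N$. In dimension two the variance is $\mathrm O(\log N)$, and the same speed-up holds at small density under a non-degeneracy condition.

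## 1 Introduction

Many molecular simulations concern a single molecule, the solute, yet spend almost all their time on the surrounding solvent. The quantity of interest is the average $\pi(A)$ of an observable attached to the solute, where $\pi\propto\mathrm e^{-V}$ is the canonical measure on positions. It is estimated along a trajectory of Langevin dynamics by
$$
\widehat A_t=\frac1t\int_0^tA(q_s)\,ds .
$$

The measure $\pi$ does not depend on the kinetic energy. Artemova and Redon (2012) used this freedom to define *adaptively restrained* (AR) simulations. The kinetic energy of a particle is set to zero below a threshold $K_{\min}$ and is left unchanged above a threshold $K_{\max}$. Slow particles then stop, and the forces between them can be reused. Redon, Stoltz and Trstanova (2016) measure the net gain by
$$
S_{\rm actual}=S_{\rm algo}\,\frac{\sigma^2_{\rm std}}{\sigma^2_{\rm mod}}, \tag{1}
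$$
where $S_{\rm algo}$ is the saving in force computations, and $\sigma_{\rm std}^2,\sigma_{\rm mod}^2$ are the asymptotic variances of the standard and modified dynamics. From simulations of a dimer in a solvent, they suggest that one gains by restraining the solvent and leaving the solute alone.

The known estimates do not decide whether this is so. Redon et al. (2016) expand the variance for small thresholds at a fixed number of particles, a regime in which few particles are frozen. Trstanova and Redon (2017) compute $S_{\rm algo}$, and treat the variance by a linear approximation and by simulation. Stoltz and Trstanova (2018) prove exponential convergence for general kinetic energies, and Bernard et al. (2022) obtain explicit resolvent bounds. These bounds involve the Poincaré constants of the position and momentum marginals, which diverge with the size of the box and with $K_{\min}$ respectively.

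Concentrating the effort near the solute is an old idea in practice. It underlies the preferential sampling of Owicki and Scheraga (1977) and the exact local resampling method of Fass et al. (2023). We know of no proof, for these methods or for AR dynamics, of a gain that grows with the size of the system.

We prove such a gain for restrained Langevin dynamics, and determine its optimal order. The solute has bounded size and translates freely. Its $N$ solvent particles interact with it and with each other through smooth, non-negative, finite-range potentials, at a fixed density below an explicit threshold (Assumption 1). For the stationary dynamics in dimension $D\geq3$, the results are as follows.

- The variance of a local observable is bounded uniformly in $N$ and in the solvent thresholds $0\le K_{\min}<K_{\max}\leq N+1$.
- It is also bounded when only the solvent particles within a fixed distance of the solute move. A correction to the forces keeps the canonical measure invariant.
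- Measure cost by the mean number of moving particles. For a non-constant observable of the solute conformation, both methods then achieve $S_{\rm actual}\geq cN$, and no solvent kinetic energy achieves more than $CN$.

In dimension two, the variance bounds carry a factor $\log N$. At small density and under a non-degeneracy condition, the standard dynamics has this factor too, so the optimal speed-up is again of order $N$.

The reason for the gain is that the solute does not need the solvent to move in order to see new environments. It can travel through a frozen configuration, much as a test particle does in the insertion method of Widom (1963). Heuristically, one configuration of $N$ particles already determines $\pi(A)$ up to an error $N^{-1/2}$. The solvent may therefore be renewed $N$ times more slowly without changing the order of the variance. The logarithm in dimension two is the one known for random walks in random scenery (Bolthausen 1989).

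Section 2 describes the system and the dynamics. Section 3 states the bounds on the statistical error and on the speed-up, and discusses their scope. All proofs are in Section 4.

## 2 Restrained Langevin dynamics for a solute in a solvent

### 2.1 The system

Let $D\geq2$ and $\Lambda=(\mathbb R/L\mathbb Z)^D$. The density $\rho=N/|\Lambda|>0$ is fixed as $N$ grows. The masses and the inverse temperature are equal to 1.

The solute has coordinates $q_0=(x,\xi)$. Here $x\in\Lambda$ is its position, and its conformation $\xi$ belongs to a fixed flat torus $\Xi$ with normalized Lebesgue measure $d\xi$. The solvent positions are $q_j=y_j\in\Lambda$ for $1\leq j\leq N$. The potential energy is
$$
V(q)=V_0(\xi)+\sum_{j=1}^Nw(\xi,y_j-x)+\sum_{1\le i<j\le N}v(y_i-y_j).
$$

**Assumption 1.** The functions $V_0$, $w$ and $v$ are smooth and independent of $N$. The potentials $w(\xi,z)$ and $v(z)=v(-z)$ are non-negative and vanish for $|z|\geq r_0$. Moreover,
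$$
\theta:=\rho\int_{\mathbb R^D}\big(1-\mathrm e^{-v(z)}\big)\,dz\leq\frac14 .
$$

There is no smallness condition on $V_0$ or $w$. A dimer with a bounded bond vector $r(\xi)$ and a double-well bond energy is an example: $w(\xi,z)$ is then a sum of two pair potentials centered at $\pm r(\xi)/2$. We take $r_0\ge1$, $L\geq10r_0$ and $N\geq3$ throughout.

An observable is *local* if it has the form
$$
A(q)=a\Big(\xi,\sum_{j=1}^N\zeta(\xi,y_j-x)\Big),
$$
where $\zeta(\xi,z)$ is smooth, vector-valued and vanishes for $|z|\geq r_0$, and $a$ is smooth and bounded with bounded gradient. It is *internal* if $A(q)=a(\xi)$. The bond energy of the dimer is internal. We write $\Pi A=A-\pi(A)$.

### 2.2 Two ways of restraining the solvent

The solute keeps the standard kinetic energy $u_0(p_0)=|p_0|^2/2$, and we set $\chi_0=1$. A solvent particle $i\geq1$ has kinetic energy $u_i=u$ and an activity $\chi_i=\chi(y_i-x)$. For $0\leq i\leq N$, the dynamics is
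$$
\left\{\begin{aligned}
dq_i&=\chi_i\nabla u_i(p_i)\,dt,\\
dp_i&=\big(\nabla_{q_i}\chi_i-\chi_i\nabla_{q_i}V\big)\,dt-\gamma\nabla u_i(p_i)\,dt+\sqrt{2\gamma}\,dW_i,
\end{aligned}\right. \tag{2}
$$
with a fixed friction $\gamma>0$ and independent Wiener processes $W_i$.

**Assumption 2.** The function $u$ is smooth and even, and $\nabla u(p)-p$ is bounded. Both $u$ and this bound may depend on $N$. In addition, one of the following holds:

- **(I)** $\chi\equiv1$;
- **(II)** $\chi$ is a fixed smooth function with values in $[0,1]$, not identically zero, which vanishes for $|z|\geq r_0$.

Case (I) is the modified Langevin dynamics of Redon et al. (2016). The standard dynamics corresponds to $u(p)=|p|^2/2$. An *AR kinetic energy* is a smooth radial function with $0\leq u(p)\leq|p|^2/2$ and
$$
u(p)=0\ \text{ if }\ \frac{|p|^2}2\leq K_{\min},\qquad u(p)=\frac{|p|^2}2\ \text{ if }\ \frac{|p|^2}2\geq K_{\max}.
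$$

In case (II), the solvent is frozen outside a ball that follows the solute. The term $\nabla_{q_i}\chi_i$ is the usual divergence correction for position-dependent coefficients (see Ma, Chen and Fox 2015).

The coefficients of (2) are smooth and grow at most linearly, so there is a unique global solution. Let $\mu\propto\exp(-V(q)-\sum_iu_i(p_i))$. Its position marginal is $\pi$. With adjoints taken in $L^2(\mu)$, the generator is
$$
\mathcal L=\mathcal A-\gamma\nabla_p^*\nabla_p,\qquad
\mathcal A=\sum_{i=0}^N\Big[\chi_i\nabla u_i\cdot\nabla_{q_i}+\big(\nabla_{q_i}\chi_i-\chi_i\nabla_{q_i}V\big)\cdot\nabla_{p_i}\Big].
$$
The vector field $\mathcal A$ has zero divergence with respect to $\mu$, so $\mathcal A$ is antisymmetric. Hence $\int\mathcal Lf\,d\mu=0$ for $f\in C_c^\infty$, which implies that $\mu$ is invariant (Ethier and Kurtz 1986, Theorem 4.9.17).

## 3 Analysis of the statistical error

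We start the dynamics from $\mu$ and set
$$
\sigma_A^2(t)=t\,\mathbb E\Big[\big(\widehat A_t-\pi(A)\big)^2\Big],\qquad\sigma_A^2=\limsup_{t\to\infty}\sigma_A^2(t).
$$
Thus $\sigma^2_A$ is the usual asymptotic variance whenever the limit exists. We also set
$$
m_u=\frac{\int|p|^2\mathrm e^{-u(p)}dp}{\int\mathrm e^{-u(p)}dp},\qquad
\ell_N=\begin{cases}1&\text{if }D\geq3,\\ \log N&\text{if }D=2.\end{cases}
$$
The constants $c,C>0$ may depend on $D,\rho,\gamma,r_0,\Xi,V_0,v,w,\chi,a,\zeta$. **They never depend on $N$, $u$ or $t$.**

### 3.1 Bounds on the variance

**Theorem 3 (Upper bounds).** *Under Assumptions 1 and 2, every local observable satisfies*
$$
\sup_{t>0}\sigma_A^2(t)\leq
\begin{cases}
C\ell_N\left(1+\dfrac{m_u}N\right)&\text{in case (I)},\\[2mm]
C\ell_N\,(1+m_u)&\text{in case (II)}.
\end{cases}
$$
*For an AR kinetic energy in case (I), the bound is at most $C\ell_N(1+K_{\max}/N)$, for all $0\leq K_{\min}<K_{\max}$.*

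The bound involves no derivative of $u$, so the transition between the two thresholds may be arbitrarily abrupt. Together with Birkhoff's theorem, it shows that $\widehat A_t\to\pi(A)$ almost surely.

For the lower bounds, let $\pi_0\propto\mathrm e^{-V_0}d\xi$ be the law of the isolated solute. Its excluded volume is
$$
\mathcal V(\xi)=\int_{\mathbb R^D}\big(1-\mathrm e^{-w(\xi,z)}\big)\,dz.
$$

**Theorem 4 (Lower bounds).** *Let Assumptions 1 and 2 hold, and let $A=a(\xi)$ be a non-constant internal observable.*

1. *In every dimension $D\ge2$, $\sigma_A^2\geq c$.*
2. *Suppose that $D=2$ and $\operatorname{Cov}_{\pi_0}(a,\mathcal V)\neq0$. There is $\rho_0>0$, depending only on the potentials and on $a$, such that $\sigma_A^2\geq c\log N$ when $\rho\leq\rho_0$ and $N$ is large enough.*

### 3.2 The actual speed-up

With finite-range forces and neighbor lists, the cost of a force update is comparable to the number of moving particles (Trstanova and Redon 2017). We therefore take, in (1),
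$$
S_{\rm algo}=\frac{1+N}{1+N\varepsilon},\qquad\varepsilon=\mu\big(\chi_1\nabla u(p_1)\neq0\big).
$$

**Theorem 5 (Optimal order of the speed-up).** *Let Assumption 1 hold, and let $A$ be a non-constant internal observable. Suppose that $D\geq3$, or that $D=2$ and the conditions of Theorem 4(2) hold. Then, for $N$ large enough:*

1. *Every pair $(u,\chi)$ allowed by Assumption 2 satisfies $S_{\rm actual}\leq CN$.*
2. *In case (I), an AR kinetic energy with $1\leq K_{\min}\leq N$ and $K_{\max}=K_{\min}+1$ gives $S_{\rm actual}\geq cK_{\min}$. In particular, $K_{\min}=N$ gives $S_{\rm actual}\geq cN$.*
3. *In case (I), there is a kinetic energy with $0\leq\nabla^2u\leq\mathrm{Id}$ for which $S_{\rm actual}\geq c\sqrt N$.*
4. *In case (II), the standard kinetic energy gives $S_{\rm actual}\geq cN$.*

*For $D=2$ without the conditions of Theorem 4(2), the lower bounds in items 2–4 hold after division by $\log N$.*

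**Remark (The cost model).** Formula (1) counts force evaluations at a common time step. The kinetic energy of item 2 becomes steep as $K_{\min}$ grows, and may require a smaller step. Item 3 shows that the gain still diverges when $u$ is no stiffer than the standard kinetic energy. In both items, the model neglects the updates of frozen momenta.

Item 4 is free of these two reservations. Its coefficients do not depend on $N$. Outside the active ball, each momentum is an Ornstein–Uhlenbeck process that feels no force, so it can be drawn exactly when its particle next enters the ball.

**Remark (Scope).** We do not analyze time discretization, nor the one-off cost of reaching equilibrium. The proof uses the mobility of the solute and the boundedness of the potentials. It does not cover the singular potential or the liquid-like density of the simulations of Redon et al. (2016).

## 4 Proofs of the results

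### 4.1 General structure of the proof of Theorem 3

We first reduce the problem to a divergence equation on the space of positions. For a vector field $F(q)$, we denote by $|\nabla F|$ the Hilbert–Schmidt norm of its derivative with respect to *all* positions, and we set $\mathcal N(F)=|F|^2+|\nabla F|^2$. Norms and scalar products without subscript are those of $L^2(\mu)$. Let $m_i=\mu(|p_i|^2)$.

**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $A$ be a smooth function of $q$.*

*(a) Suppose that $C^1$ vector fields $F_0(q),\dots,F_N(q)$ satisfy*
$$
\Pi A=\sum_{i=0}^N\nabla_{q_i}^*(\chi_iF_i). \tag{3}
$$
*Then, for $t\geq1$,*
$$
\sigma_A^2(t)\leq11\sum_{i=0}^N\Big[(\gamma+m_i)\|F_i\|^2+\frac{m_i}\gamma\|\nabla F_i\|^2\Big].
$$

*(b) For every smooth non-constant function $\phi(q)$, we have $\sigma_A^2\geq2\gamma\operatorname{Cov}_\pi(A,\phi)^2/\|\nabla\phi\|^2$.*

The ideas behind this lemma are known. Resolvent estimates of variances are presented in Komorowski, Landim and Olla (2012). Test functions linear in $p$ appear in the overdamped limit (Hairer and Pavliotis 2008). Divergence equations with $H^1$ solutions underlie the approach to hypocoercivity of Albritton et al. (2024) and Cao, Lu and Wang (2023).

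The main work is to solve (3) with bounds uniform in $N$. In case (I), the total squared norm of the solvent components must moreover be smaller than the bound on the solute component by a factor $N$. Set $I=\int_\Lambda\chi^2$, so that $I=N/\rho$ in case (I), while $I$ is a constant in case (II).

**Proposition 7.** *Under Assumptions 1 and 2, for every local observable, equation (3) has a $C^1$ solution with*
$$
\pi\big(\mathcal N(F_0)\big)\leq C\ell_N,\qquad\sum_{i=1}^N\pi\big(\mathcal N(F_i)\big)\leq\frac{C\ell_N}I .
$$

*Proof of Theorem 3.* For $t\leq1$, we have $\sigma_A^2(t)\leq\|\Pi A\|^2\le C$. For $t\geq1$, Lemma 6(a) and Proposition 7 give $\sigma_A^2(t)\leq C\ell_N(1+(1+m_u)/I)$, which is the claimed bound in both cases. For an AR kinetic energy, $\int\mathrm e^{-u}\geq\int\mathrm e^{-|p|^2/2}$. Splitting the integral defining $m_u$ at $|p|^2=2K_{\max}$ then gives $m_u\leq2K_{\max}+D$. ∎

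Proposition 7 is proved in three steps. In Section 4.3, we integrate the observable over the solute coordinates and write the result as a sum of $N$ terms, each centered in one solvent variable. In Section 4.4, we solve a divergence equation in a single variable. In Section 4.5, we assemble these solutions.

### 4.2 Proof of Lemma 6

We first check that $C_c^\infty$ is a core for $\mathcal L$ in $L^2(\mu)$. It suffices to show that a function $f\in L^2(\mu)$ orthogonal to $(1-\mathcal L)C_c^\infty$ vanishes. Such a function solves
$$
(1+\mathcal A+\gamma\nabla_p^*\nabla_p)f=0
$$
in the sense of distributions. This operator is $1-\gamma\Delta_p$ plus a smooth vector field. By Friedrichs' commutator lemma, the mollifications $f_\delta$ solve the same equation up to an error tending to zero in $L^2_{\rm loc}$.

Test against $\eta_R^2f_\delta$, where $\eta_R(p)=\eta_1(p/R)$ is a smooth cut-off equal to 1 near the origin, and let $\delta\to0$. This gives
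$$
\|\eta_Rf\|^2\leq\int f^2\big(\gamma|\nabla_p\eta_R|^2+\eta_R\mathcal A\eta_R\big)\,d\mu .
$$
At fixed $N$ the forces are bounded, so the right-hand side is $\mathrm O(1/R)$. Hence $f=0$.

It follows that every $f$ in the domain satisfies $-\langle f,\mathcal Lf\rangle=\gamma\|\nabla_pf\|^2$. For $\lambda>0$, set
$$
f=(\lambda-\mathcal L)^{-1}\Pi A,\qquad r_\lambda=\langle\Pi A,f\rangle=\lambda\|f\|^2+\gamma\|\nabla_pf\|^2 .
$$

*Part (a).* Let $G=\sum_ip_i\cdot F_i$ and $J_i=\chi_i\nabla_{q_i}G$. Since
$$
\nabla_{p_i}^*J_i=\chi_i\nabla u_i\cdot\nabla_{q_i}G-\chi_i\operatorname{div}_{q_i}F_i,
$$
equation (3) reads $\Pi A=\nabla_p^*J-\mathcal AG$. Integration by parts, first for functions in $C_c^\infty$ and then by the core property, gives
$$
\langle\Pi A,f\rangle=\langle J+\gamma F,\nabla_pf\rangle+\langle G,\mathcal Lf\rangle .
$$
The functions $G$ and $J$ are odd in $p$. Therefore $\langle G,\mathcal Lf\rangle=\lambda\langle G,f\rangle$ and $\langle J,F\rangle=0$. By the Cauchy–Schwarz inequality,
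$$
r_\lambda\leq\lambda\|G\|^2+\gamma\|F\|^2+\gamma^{-1}\|J\|^2 .
$$
Under $\mu$, the momenta are centered, independent, and independent of $q$. Hence $\|G\|^2\leq\sum_im_i\|F_i\|^2$ and $\|J\|^2\leq\sum_im_i\|\nabla F_i\|^2$.

Finally,
$$
\int_0^t\Pi A(q_s)\,ds=\lambda\int_0^tf(q_s,p_s)\,ds-\Big[f(q_s,p_s)\Big]_{s=0}^{s=t}+\mathcal M_t,
$$
where $\mathcal M$ is a martingale with $\mathbb E\mathcal M_t^2=2\gamma t\|\nabla_pf\|^2$. For $\lambda=1/t$, the $L^2$ norm of the right-hand side is at most $3\|f\|+\sqrt{2\gamma t}\,\|\nabla_pf\|\leq\sqrt{11\,t\,r_\lambda}$. This proves (a).

*Part (b).* The same integration by parts gives
$$
\langle\Pi A,\phi\rangle=\lambda\langle f,\phi\rangle+\sum_i\langle\nabla_{p_i}f,\chi_i\nabla_{q_i}\phi\rangle .
$$
Thus $\operatorname{Cov}_\pi(A,\phi)^2\leq r_\lambda\big(\lambda\|\phi\|^2+\gamma^{-1}\|\nabla\phi\|^2\big)$. By stationarity, $2r_\lambda=\int_0^\infty\sigma_A^2(t)\,\lambda^2t\,\mathrm e^{-\lambda t}dt$, so that $\limsup_{\lambda\to0}2r_\lambda\leq\sigma_A^2$. Letting $\lambda\to0$ proves (b). ∎

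### 4.3 Technical results on the solvent

#### 4.3.1 Conditional densities and profiles

For $n\leq N$, let $\nu_n\propto\exp(-\sum_{i<j}v(y_i-y_j))$ be the law of $n$ solvent particles in $\Lambda$, without the solute. It is translation invariant. We write $y_{-i}$ for $y$ with its $i$th point removed, and $y^{i\to z}$ for $y$ with that point moved to $z$. For a configuration $y$ of at most $N$ points, set
$$
e(z|y)=\mathrm e^{-\sum_jv(z-y_j)},\qquad Z(y)=\int_\Lambda e(z|y)\,dz,\qquad b(z|y)=\frac{e(z|y)}{Z(y)} .
$$
Under $\nu_n$, the conditional density of $y_i$ given the other particles is $b(\cdot|y_{-i})$.

Let $f_v=1-\mathrm e^{-v}$. Since $e(z|y)\geq1-\sum_jf_v(z-y_j)$, we have $(1-\theta)|\Lambda|\leq Z\leq|\Lambda|$. Therefore
$$
b\leq\frac4{3|\Lambda|},\qquad
\nu_n(dz\,dy)=\frac{e(z|y)}{\nu_{n-1}(Z)}\,dz\,\nu_{n-1}(dy)\leq\frac4{3|\Lambda|}\,dz\,\nu_{n-1}(dy). \tag{4}
$$
Let $M(z,y)=1+\#\{j:|y_j-z|\leq r_0\}$. Applying the bound on $b$ to one particle at a time gives, for each fixed $\kappa>0$,
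$$
\nu_n\big(\mathrm e^{\kappa M(z,\cdot)}\big)\leq\mathrm e^\kappa\big(1+C\mathrm e^\kappa/|\Lambda|\big)^N\leq C_\kappa . \tag{5}
$$

Adding a particle at a point $a\in\Lambda$ multiplies $b(z|y)$ by $1-f_v(z-a)$, up to normalization. Hence, for any continuous $\phi$,
$$
\int\phi(z)\big[b(z|a,y)-b(z|y)\big]dz=\iint\big[\phi(z)-\phi(z')\big]k_a(z,z'|y)\,dz\,dz', \tag{6}
$$
where
$$
0\leq k_a(z,z'|y):=b(z|a,y)\,f_v(z'-a)\,b(z'|y)\leq\bar k_a(z,z'):=\frac{16f_v(z'-a)}{9|\Lambda|^2}.
$$
Note that $N\iint\bar k_a=\alpha$, with $\alpha:=16\theta/9\leq4/9$.

We next measure how a function depends on the position of one particle. For a continuous function $\omega\geq0$ on $\Lambda$, set
$$
\omega^\sharp(z)=\max_{|z'-z|\leq r_0}\omega(z'),\qquad\|\omega\|_\sharp=\int_\Lambda\omega^\sharp .
$$
This norm is invariant under translations and reflection, and
$$
\|\omega\|_{L^1}+\|\omega\|_\infty+\|\omega^\sharp\|_\sharp\leq C\|\omega\|_\sharp .
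$$
We call $\omega$ a *profile* of $\Psi\in C(\Lambda^n)$ if
$$
|\Psi(y)-\Psi(y^{j\to z})|\leq\omega(y_j)+\omega(z)\qquad\text{for all }y,\ j,\ z .
$$
Let $[\Psi]$ be the infimum of $\|\omega\|_\sharp$ over all profiles, and let $\|\Psi\|_*=\|\Psi\|_\infty+[\Psi]$. The following facts follow directly from the definition.

- $[\,\cdot\,]$ is a seminorm, and $[\Psi]\leq|\Lambda|\,\|\Psi\|_\infty$. It therefore satisfies Minkowski's integral inequality for continuous integrands.
- $[\Psi\Psi']\leq\|\Psi\|_\infty[\Psi']+\|\Psi'\|_\infty[\Psi]$, and $[1/\Psi]\leq[\Psi]/\inf\Psi^2$.
- If $\Psi$ depends only on the particles in a ball of radius $2r_0$, then $\|\Psi\|_*\leq C\|\Psi\|_\infty$.

They give successively $\|e(z|\cdot)\|_*\leq C$, $\|Z\|_*\leq C|\Lambda|$ and $\|b(z|\cdot)\|_*\leq C/|\Lambda|$. The same bounds hold with an added particle at $a$, and for the gradients in $a$. Consequently,
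$$
\|k_a(z,z'|\cdot)\|_*+\|\nabla_ak_a(z,z'|\cdot)\|_*\leq\frac C{|\Lambda|^2}\mathbf 1_{\{|z'-a|\leq r_0\}} . \tag{7}
$$

#### 4.3.2 Contraction estimates for the heat bath

On $C(\Lambda^n)$ with $n\in\{N-1,N\}$, let $E_i$ average the variable $y_i$ against $b(\cdot|y_{-i})$, and let $\mathcal G=\sum_i(E_i-1)$. For $n=N-1$, we also use the operator $\mathcal G^a$ obtained by pinning an extra particle at $a$, so that $b(\cdot|y_{-i})$ is replaced by $b(\cdot|a,y_{-i})$.

The next lemma is a Dobrushin-type contraction argument, adapted to profiles. Poincaré inequalities of the kind in (c) are known at low density; see Boudou et al. (2006).

**Lemma 8.**

*(a) The operator $(1-\mathcal G^a)^{-1}$ is a contraction for $\|\cdot\|_\infty$, and $[(1-\mathcal G^a)^{-1}\Psi]\leq\frac9{10}[\Psi]$.*

*(b) If $\nu_n(\Psi)=0$ and $\Psi$ has a constant profile $\kappa$, then $-\mathcal G\Phi=\Psi$ has a continuous solution with constant profile $9\kappa$. This solution is symmetric and translation invariant if $\Psi$ is.*

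*(c) Let $y\sim\nu_n$, and let $y^{(j)}$ be obtained by redrawing $y_j$ from $b(\cdot|y_{-j})$. For continuous $\Psi$,*
$$
\operatorname{Var}_{\nu_n}(\Psi)\leq\frac92\sum_j\mathbb E\big|\Psi(y)-\Psi(y^{(j)})\big|^2 .
$$

*Proof.* Let $P=n^{-1}\sum_iE_i$, with or without a pinned particle. Let $\omega$ be a profile of $\Psi$, and define
$$
K\omega(a)=N\iint\big(\omega(z)+\omega(z')\big)\,\bar k_a(z,z')\,dz\,dz' .
$$
The operator $K$ is the convolution with a positive measure of mass $2\alpha\leq8/9$.

Fix $j$. The function $E_j\Psi$ does not depend on $y_j$. For $i\neq j$, use (6) to remove particle $j$ from the density defining $E_i$. This writes $E_i\Psi$ as an average of $\Psi(y^{i\to z})$ against a density independent of $y_j$, plus a remainder bounded by $K\omega(y_j)/N$. Hence $P\Psi$ has the profile $((n-1)\omega+K\omega)/n$.

With $\tau=1-1/(9n)$, it follows that $[P\Psi]\leq\tau[\Psi]$, and that a constant profile $\kappa$ of $\Psi$ gives the constant profile $\tau\kappa$ of $P\Psi$.

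Part (a) now follows from
$$
(1-\mathcal G^a)^{-1}=\frac1{n+1}\sum_{k\geq0}\Big(\frac n{n+1}\Big)^kP^k,\qquad\frac1{n+1-n\tau}=\frac9{10}.
$$
In (b), $P^k\Psi$ has mean zero, so $\|P^k\Psi\|_\infty\leq2n\kappa\tau^k$. We take $\Phi=n^{-1}\sum_{k\ge0}P^k\Psi$.

This geometric decay holds for every continuous function of mean zero, and $P$ is self-adjoint on $L^2(\nu_n)$. By the spectral theorem, $P\leq\tau$ on functions of mean zero. This is (c). ∎

#### 4.3.3 Decomposition of the averaged observable

Set
$$
B(q)=\exp\Big(-V_0(\xi)-\sum_jw(\xi,y_j-x)\Big),\qquad\text{so that}\qquad\pi=\frac B{\mathcal Z}\,\frac{dx}{|\Lambda|}\,d\xi\,\nu_N(dy).
$$
Jensen's inequality and the sign of $w$ give, for every $\xi$ and $y$,
$$
\mathrm e^{-V_0(\xi)-\rho\int w(\xi,z)dz}\leq\int_\Lambda B\,\frac{dx}{|\Lambda|}\leq\mathrm e^{-V_0(\xi)} . \tag{8}
$$
In particular $c\leq\mathcal Z\leq C$. We also have
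$$
\mathrm e^{-CM(x,y)}\leq B\leq C,\qquad|\nabla\log B|+|\nabla A|\leq CM(x,y). \tag{9}
$$

Define $h$ and $H$ by
$$
h(y-x)=\int_\Xi(B\,\Pi A)(x,\xi,y)\,d\xi,\qquad H(y)=\int_\Lambda h(y-x)\,dx .
$$
Keeping the constant $\pi(A)$ fixed, these formulas make sense for any number of particles. The function $h$ is symmetric and depends only on the particles within $r_0$ of the origin. It satisfies $|h|+|\nabla_{y_j}h|\leq C$ and $\nu_N(h)=0$.

We say that $s\in C^1(\Lambda\times\Lambda^n)$ is *quasi-local* if it is invariant under simultaneous translation of all its arguments, and if there is $\omega$ with $\|\omega\|_\sharp\leq C$ such that
$$
\begin{gathered}
|s(z,y)|\leq CM(z,y),\qquad|\nabla_{y_j}s(z,y)|\leq M(z,y)\,\omega(y_j-z),\\
|s(z,y)-s(z,y^{j\to z'})|\leq M(z,y)\big(\omega(y_j-z)+\omega(z'-z)\big).
\end{gathered} \tag{10}
$$
It is *uniformly quasi-local* if (10) holds with $M$ replaced by 1. The functions $e(z|y)$ and $h(y-z)$ are uniformly quasi-local. So is a product of two uniformly quasi-local functions.

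**Lemma 9.** *There is a uniformly quasi-local function $\psi$ on $\Lambda\times\Lambda^{N-1}$, with $|\nabla_z\psi|\leq C$, such that*
$$
H(y)=\sum_{i=1}^N\psi(y_i,y_{-i}),\qquad\int_\Lambda\psi(z,y)\,e(z|y)\,dz=0 .
$$

*Proof.* For a function $\Psi$ on $\Lambda^N$, write $\Psi_a(y)=\Psi(a,y)$ with $y\in\Lambda^{N-1}$. The functions $H(a,y)-H(y)$ and $\nabla_aH(a,y)$ are integrals over $|x-a|\leq r_0$. They are thus bounded by $C$ and depend only on the particles within $2r_0$ of $a$. Hence
$$
\|H_a-H_{a'}\|_*+\|\nabla_aH_a\|_*\leq C .
$$
Let $\Phi$ be the solution of $-\mathcal G\Phi=H$ given by Lemma 8(b). Then
$$
\delta_1:=\sup_{a,a'}\|\Phi_a-\Phi_{a'}\|_\infty\leq C,\qquad\delta_2:=\sup_{a,a'}\,[\Phi_a-\Phi_{a'}]<\infty .
$$

*Second differences.* Isolating the first particle, the Poisson equation becomes
$$
(1-\mathcal G^a)\Phi_a=H_a+E_1\Phi, \tag{11}
$$
and $E_1\Phi$ does not depend on $a$. Write $\mathcal G^a=\mathcal G+R_a$ on $C(\Lambda^{N-1})$. By (6) and the symmetry of $\Phi$,
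$$
R_a\Phi_{a'}(y)=\sum_{i=1}^{N-1}\iint(\Phi_z-\Phi_{z'})(a',y_{-i})\,k_a(z,z'|y_{-i})\,dz\,dz' . \tag{12}
$$
The product rule, the bound $k_a\le\bar k_a$ and (7) give $[R_a\Phi_{a'}]\leq\alpha\delta_2+C\delta_1$. Subtracting two instances of (11) gives
$$
(1-\mathcal G^a)(\Phi_a-\Phi_{a'})=H_a-H_{a'}+(R_a-R_{a'})\Phi_{a'} .
$$
By Lemma 8(a), $\delta_2\leq\frac9{10}(C+2\alpha\delta_2)\leq C+\frac45\delta_2$. Therefore $\delta_2\leq C$.

*Derivatives.* The map $a\mapsto R_a$ is smooth for the operator norm on $C(\Lambda^{N-1})$. By (11), the map $a\mapsto\Phi_a$ is $C^1$, and by symmetry $\Phi\in C^1(\Lambda^N)$. Moreover,
$$
\nabla_a\Phi_a=(1-\mathcal G^a)^{-1}\big(\nabla_aH_a+(\nabla_aR_a)\Phi_a\big).
$$
The last term is (12) with $a'=a$ and with $k_a$ replaced by $\nabla_ak_a$. By (7) and Lemma 8(a),
$$
\|\nabla_a\Phi_a\|_*\leq C(1+\delta_1+\delta_2)\leq C.
$$
By translation invariance, $\nabla_a\Phi_a$ has a profile $\omega_1(\cdot-a)$ with $\|\omega_1\|_\sharp\leq C$.

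*Conclusion.* Define
$$
\psi(z,y)=\int\big(\Phi_z(y)-\Phi_{z'}(y)\big)\,b(z'|y)\,dz' .
$$
Then $\psi(y_i,y_{-i})=(\Phi-E_i\Phi)(y)$, which gives the two identities of the lemma. We have $\|\psi(0,\cdot)\|_*\leq C$, and $\nabla_z\psi=\nabla_z\Phi_z$ is bounded. By translation invariance, the first and third bounds in (10) hold with $M=1$.

For the second bound, symmetry gives
$$
|\nabla_{y_j}\Phi_z-\nabla_{y_j}\Phi_{z'}|\leq\omega_1(z-y_j)+\omega_1(z'-y_j).
$$
Also $\int|\nabla_{y_j}b(z'|y)|\,dz'\leq2\int|\nabla v(z'-y_j)|\,b(z'|y)\,dz'\leq C/|\Lambda|$. Hence
$$
|\nabla_{y_j}\psi(z,y)|\leq\omega_1(z-y_j)+C/|\Lambda| .
$$
The constant function $C/|\Lambda|$ has $\|\cdot\|_\sharp$-norm $C$, which concludes the proof. ∎

### 4.4 A divergence equation in one variable

**Lemma 10.** *Let $n\in\{N-1,N\}$. Let $s$ be quasi-local on $\Lambda\times\Lambda^n$, with $\int_\Lambda s(z,y)\,dz=0$ for all $y$. There is a $C^1$ field $X(z,y)\in\mathbb R^D$ such that*
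$$
-\operatorname{div}_zX=s,\qquad\sup_z\ \big\|\mathcal N(X)(z,\cdot)\big\|_{L^2(\nu_n)}\leq C\ell_N,
$$
*where $\mathcal N(X)=|X|^2+|\nabla_zX|^2+\sum_j|\nabla_{y_j}X|^2$.*

*Proof.* Let $\Gamma$ be the gradient of the Green function of $-\Delta$ on $\Lambda$. By scaling from the unit torus, $|\Gamma(z)|\leq C|z|^{1-D}$. Set
$$
X(z,y)=\int_\Lambda\Gamma(z-z')\,s(z',y)\,dz' .
$$
This field is $C^1$ and solves the equation. By translation invariance, it suffices to estimate it at $z=0$.

*Derivative in $z$.* The Calderón–Zygmund inequality on the torus states that $\|\nabla^2(-\Delta)^{-1}s\|_{L^4(\Lambda)}\leq C\|s\|_{L^4(\Lambda)}$ for functions of mean zero. By scaling, the constant does not depend on $L$. Taking expectations of fourth powers, and using translation invariance and (5), we get
$$
\mathbb E|\nabla_zX|^4\leq C\,\mathbb E|s|^4\leq C .
$$

*Derivatives in $y$.* Define
$$
\Omega(a,y)=\int|\Gamma(z')|\,M(z',y)\,\omega(a-z')\,dz',\qquad\bar\Omega=|\Gamma|*\omega .
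$$
The part of $|\Gamma|$ on $\{|z|\leq1\}$ has $L^1$ norm at most $C$. The remaining part is bounded by $C$, and its squared $L^2$ norm is at most $C\int_1^{CL}r^{1-D}dr\leq C\ell_N$. Young's convolution inequality, Minkowski's inequality and (5) give, for all $k\leq N$,
$$
\|\bar\Omega\|_\infty\leq C,\qquad\int_\Lambda\bar\Omega^2\leq C\ell_N,\qquad\|\Omega(a,\cdot)\|_{L^4(\nu_k)}\leq C\bar\Omega(a). \tag{13}
$$

By (10), $|\nabla_{y_j}X|\leq\Omega(y_j,y)$. Removing two particles decreases $M$, and hence $\Omega$, by at most a factor 3. We expand the square below and apply (4) once to each diagonal term and twice to each other term. With (13), this gives
$$
\mathbb E\Big(\sum_j\Omega(y_j,y)^2\Big)^2\leq C\int\bar\Omega^4+C\Big(\int\bar\Omega^2\Big)^2\leq C\ell_N^2 .
$$

*The field itself.* The mean $\mathbb E\,s(z',y)$ does not depend on $z'$, and its integral over $z'$ is zero. So it vanishes, and $\mathbb EX=0$.

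Let $y'=y^{(j)}$ be as in Lemma 8(c). The pair $(y,y')$ is exchangeable, and the exchange swaps
$$
\Theta_j=\Omega(y_j',y)\qquad\text{and}\qquad\Theta_j'=\Omega(y_j,y').
$$
Since $M(\cdot,y)\leq2M(\cdot,y')$, the last bound in (10) gives $|X(y)-X(y')|\leq\Theta_j+2\Theta_j'$. By exchangeability, we may restrict to the event $\Theta_j'\leq\Theta_j$ at the price of a factor 2. Therefore
$$
\mathbb E|X(y)-X(y')|^2\leq C\,\mathbb E\Theta_j^2,\qquad
\mathbb E\big(|X(y)|^2-|X(y')|^2\big)^2\leq C\,\mathbb E\big[\Theta_j^2|X(y)|^2+\Theta_j^4\big].
$$
Given $y$, the density of $y_j'$ is at most $4/(3|\Lambda|)$. Lemma 8(c) and (13) now yield $\mathbb E|X|^2\leq C\ell_N$ and
$$
\operatorname{Var}\big(|X|^2\big)\leq C\int_\Lambda\mathbb E\big[\Omega(a,y)^2|X|^2+\Omega(a,y)^4\big]da\leq C\ell_N\Big(\big(\mathbb E|X|^4\big)^{1/2}+1\Big).
$$
Thus $\mathbb E|X|^4\leq C\ell_N^2+C\ell_N(\mathbb E|X|^4)^{1/2}$, and so $\mathbb E|X|^4\leq C\ell_N^2$. ∎

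### 4.5 Proof of Proposition 7

For $i\geq1$, write $\psi_i=\psi(y_i,y_{-i})$ and $e_i=e(y_i|y_{-i})$. We construct one auxiliary field for each kind of coordinate.

*Solvent positions.* By Lemma 9, the function $s=e\psi$ satisfies the hypotheses of Lemma 10 with $n=N-1$. Let $X$ be the resulting field, and set $X_i=X(y_i,y_{-i})$.

*Solute position.* Set
$$
s_0(x,y)=h(y-x)-\frac1I\sum_{i=1}^N\chi_i^2\psi_i .
$$
Its integral in $x$ is $H-\sum_i\psi_i=0$. Let us check that it is quasi-local.

In case (I), the second term is $H/|\Lambda|$. It is bounded, and it satisfies (10) with $\omega=C/|\Lambda|$.

In case (II), the sum has at most $M(x,y)$ non-zero terms, each bounded by $C$. Consider its dependence on $y_j$. The term $i=j$ and its gradient in $y_j$ are bounded by $C\mathbf 1_{\{|y_j-x|\leq r_0\}}$, because $\psi$ and $\nabla_z\psi$ are bounded. Any other non-zero term has $|y_i-x|\leq r_0$. The function $\omega$ associated with $\psi$ then satisfies $\omega(\cdot-y_i)\leq\omega^\sharp(\cdot-x)$. Since $\|\omega^\sharp\|_\sharp\leq C$, the bounds (10) follow.

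Lemma 10 with $n=N$ therefore provides a field $X_0(x,y)$ with $-\operatorname{div}_xX_0=s_0$.

*Solute conformation.* Let $Y$ be the convolution in $\xi$ of $B\,\Pi A$ with the gradient of the Green function of $\Xi$. This kernel is integrable and independent of $N$. By (9),
$$
-\operatorname{div}_\xi Y=B\,\Pi A-h(y-x),\qquad\mathcal N(Y)\leq CM(x,y)^2 .
$$

*The solution.* Define
$$
F_i=\frac{\chi_iX_i}{I\,e_iB}\quad(1\leq i\leq N),\qquad
F_0=\Big(\frac{X_0}B+\sum_{i=1}^N\chi_iF_i,\ \frac YB\Big),
$$
where the two components of $F_0$ correspond to $x$ and $\xi$. Let $\nu(y)$ be the density of $\nu_N$. Equation (3) is equivalent to
$$
-\sum_{i=0}^N\operatorname{div}_{q_i}(B\nu\chi_iF_i)=B\nu\,\Pi A .
$$
For $i\geq1$, we have $B\nu\chi_iF_i=I^{-1}\chi_i^2(\nu/e_i)X_i$. The ratio $\nu/e_i$ depends neither on $y_i$ nor on $x$, and $(\nabla_{y_i}+\nabla_x)\chi_i=0$. Hence
$$
-(\operatorname{div}_{y_i}+\operatorname{div}_x)(B\nu\chi_iF_i)=I^{-1}\nu\chi_i^2\psi_i .
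$$
The fields $X_0$ and $Y$ contribute $\nu s_0$ and $\nu(B\,\Pi A-h(y-x))$. By the definition of $s_0$, the total is $B\nu\,\Pi A$. This proves (3).

*The bounds.* We have $e_i\geq\mathrm e^{-CM(y_i,y)}$ and $|\nabla\log e_i|\leq CM(y_i,y)$. Together with (9), this gives
$$
\mathcal N(F_i)\leq\frac C{I^2}\,\mathbf 1_{\{y_i-x\in\operatorname{supp}\chi\}}\,\mathrm e^{CM(x,y)+CM(y_i,y)}\,\mathcal N(X_i).
$$
By (4), (8) and (9),
$$
\pi\leq C|\Lambda|^{-2}\,dx\,d\xi\,dy_i\,\nu_{N-1}(dy_{-i}). \tag{14}
$$
For fixed $x$ and $y_i$, we apply the Cauchy–Schwarz inequality under $\nu_{N-1}$, followed by (5) and Lemma 10. In both cases $|\operatorname{supp}\chi|\leq CI$. We obtain
$$
\pi\big(M(x,y)\,\mathcal N(F_i)\big)\leq\frac{C\ell_N}{I|\Lambda|}. \tag{15}
$$
Since $M\geq1$, summing over $i$ proves the second bound of the proposition.

The same argument under $\nu_N$ gives $\pi(\mathcal N(X_0/B))\leq C\ell_N$ and $\pi(\mathcal N(Y/B))\leq C$. It remains to bound $\sum_{i\ge1}\chi_iF_i$. This sum has $N\le CI$ terms in case (I), and at most $M(x,y)$ non-zero terms in case (II). In both cases,
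$$
\mathcal N\Big(\sum_{i\geq1}\chi_iF_i\Big)\leq C\,I\,M(x,y)\sum_{i\geq1}\mathcal N(F_i).
$$
By (15), the mean of the right-hand side is at most $C\ell_N$. ∎

### 4.6 Proof of Theorem 4

*Part 1.* By (8), the density of $\xi$ under $\pi$ lies between two positive constants. Lemma 6(b) with $\phi=a(\xi)$ then gives $\sigma_A^2\geq c$.

*Part 2.* Since $D=2$, for large $L$ a smoothed, truncated logarithm provides a function $\eta$ with values in $[0,1]$ such that
$$
\eta=1\ \text{ on }\{|z|\leq r_0\},\qquad\eta=0\ \text{ on }\{|z|\geq\sqrt L\},\qquad\int|\nabla\eta|^2\leq\frac C{\log L}.
$$
Set $\Sigma(y)=\sum_j\eta(y_j)$ and $\phi(q)=\Sigma(y-x)$. Under $\nu_N$ each $y_j$ is uniform, so $\sum_j\nabla\eta(y_j)$ has mean zero. By Lemma 8(c),
$$
\|\nabla\phi\|^2\leq C\,\nu_N\Big(\Big|\sum_j\nabla\eta(y_j)\Big|^2+\sum_j|\nabla\eta(y_j)|^2\Big)\leq\frac C{\log L}.
$$
Moreover $\operatorname{Cov}_\pi(A,\phi)=\nu_N(h\Sigma)/\mathcal Z$. By Lemma 6(b), it suffices to bound $|\nu_N(h\Sigma)|$ from below. In the rest of this proof, the terms $\mathrm O(\cdot)$ are uniform in $N$ and in small $\rho$.

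Write $\Sigma=-\mathcal G\Sigma+\Sigma'$, with $\Sigma'=\sum_i\int\eta(z)b(z|y_{-i})\,dz$. By (6), $\Sigma'$ has the constant profile $\alpha=\mathrm O(\rho)$. Lemma 8(b) gives $\Sigma'-\nu_N(\Sigma')=-\mathcal G\Phi'$, where $\Phi'$ has the constant profile $9\alpha$. Redrawing one particle changes $h$ with probability $\mathrm O(1/|\Lambda|)$. Hence
$$
\nu_N(h\Sigma')=\frac12\sum_j\mathbb E\Big[\big(h(y)-h(y^{(j)})\big)\big(\Phi'(y)-\Phi'(y^{(j)})\big)\Big]=\mathrm O(\rho^2).
$$

For the other term, symmetry gives
$$
-\nu_N(h\,\mathcal G\Sigma)=N\,\nu_N\Big[\big(h(y)-h(y_{-1})\big)\Big(\eta(y_1)-\int\eta(z)b(z|y_{-1})\,dz\Big)\Big].
$$
The first factor vanishes unless $|y_1|\leq r_0$, and the second factor is then $1+\mathrm O(1/L)$. By (4),
$$
-\nu_N(h\,\mathcal G\Sigma)=\frac N{\nu_{N-1}(Z)}\,\nu_{N-1}\Big[\int\big(h(z,y)-h(y)\big)e(z|y)\,dz\Big]+\mathrm O(\rho/L).
$$
The prefactor is $\rho+\mathrm O(\rho^2)$, and the inner integral is bounded. With probability $1-\mathrm O(\rho)$, no particle of $y$ lies within $2r_0$ of the origin. The inner integral then equals
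$$
-\int_\Xi\big(a(\xi)-\pi(A)\big)\,\mathcal V(\xi)\,\mathrm e^{-V_0(\xi)}\,d\xi .
$$
Finally, $\pi(A)=\pi_0(a)+\mathrm O(\rho)$ by (8). Altogether,
$$
\nu_N(h\Sigma)=-\rho\,\operatorname{Cov}_{\pi_0}(a,\mathcal V)\int_\Xi\mathrm e^{-V_0}d\xi+\mathrm O\big(\rho^2+\rho/L\big).
$$
For each sufficiently small $\rho>0$, this stays away from zero as $L\to\infty$. ∎

### 4.7 Proof of Theorem 5

By Theorems 3 and 4, $c\ell_N\leq\sigma_{\rm std}^2\leq C\ell_N$, and $\sigma_{\rm mod}^2\geq c\ell_N$ for every pair $(u,\chi)$. Since $S_{\rm algo}\leq1+N$, item 1 follows. For the other items, we check that $\sigma_{\rm mod}^2\leq C\ell_N$, so that $S_{\rm actual}\geq cS_{\rm algo}$, and we bound $\varepsilon$.

*Item 2.* Since $K_{\max}\leq N+1$, Theorem 3 gives the variance bound. The normalization $\int\mathrm e^{-u}$ is at least the volume of the ball $\{|p|^2\leq2K_{\min}\}$. Between the thresholds $\mathrm e^{-u}\leq1$, and beyond them $\mathrm e^{-u}$ is Gaussian. As $D\geq2$,
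$$
\varepsilon\leq\Big(1+\frac1{K_{\min}}\Big)^{D/2}-1+CK_{\min}^{-D/2}\leq\frac C{K_{\min}} .
$$
Hence $S_{\rm algo}\geq cK_{\min}$ for $K_{\min}\leq N$.

*Item 3.* Fix a smooth function $g$ that vanishes on $(-\infty,0]$, with $0\leq g''\leq1$ everywhere and $g''=1$ on $[1,\infty)$. Set $u(p)=g(|p|-\sqrt N)$. This function satisfies Assumption 2. The eigenvalues of its Hessian are $g''$ and $g'/|p|$, which lie in $[0,1]$. In polar coordinates, $m_u\leq CN$ and
$$
\varepsilon\leq\frac D{N^{D/2}}\int_0^\infty(\sqrt N+r)^{D-1}\mathrm e^{-g(r)}dr\leq\frac C{\sqrt N}.
$$
Theorem 3 gives the variance bound, and $S_{\rm algo}\geq c\sqrt N$.

*Item 4.* Here $m_u=D$, so Theorem 3 gives the variance bound. By (14), $\varepsilon\leq\pi(|y_1-x|\leq r_0)\leq C/N$. Hence $S_{\rm algo}\geq cN$.

The last statement of the theorem follows in the same way, using only $\sigma_{\rm std}^2\geq c$. ∎
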